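# Approximation bounds for the enhanced semidefinite relaxation of complex quadratic programs with phase difference constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the enhanced semidefinite relaxation of Xu, Lu, Deng and Liu for maximizing a positive semidefinite Hermitian form, subject to modulus bounds and to phase difference limits on the edges of an $n$-vertex network. The classical relaxation has no finite approximation ratio for this problem. We give a rounding algorithm for the enhanced relaxation with ratio $O(\log n)$ on every network, $O(\log r+\log\log n)$ on networks without a $K_r$ minor, and $O(\kappa+\log\log n)$ on networks of doubling dimension $\kappa$. In particular, the ratio is $O(\log\log n)$ on planar networks, for arbitrarily narrow limits and for continuous or quantized phases. We prove lower bounds of order $\log r/\log\log r$ and $\kappa$, and of order $\log\log n/\log\log\log n$ in bounded doubling dimension. In the last class, approximation within any constant factor is NP-hard. We also answer a question of Xu et al.: for phase quantized waveform design, the enhanced and the classical relaxations have the same worst-case ratio.

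**Keywords:** Complex quadratic programming · Semidefinite relaxation · Approximation ratio · Phase difference constraint · Graph minor

## 1 Introduction

This paper is concerned with the complex quadratic program

$$
\begin{aligned}
\max\ & x^\dagger Qx\\
\text{s.t. }& l_i\le |x_i|\le u_i,\quad i=1,\dots,n,\\
&\arg(x_ix_j^\dagger)\in\mathcal A_{ij},\quad \{i,j\}\in\mathcal E,
\end{aligned}\tag{P}
$$

where $Q\succeq0$ is Hermitian, $0<l_i\le u_i$, and $\mathcal E$ is the edge set of a connected graph. Each edge carries a limit $\alpha_{ij}\ge0$. In the *continuous case*, $\mathcal A_{ij}=[-\alpha_{ij},\alpha_{ij}]$. In the *discrete case*, the limits are multiples of $2\pi/M$ for an integer $M\ge2$, and $\mathcal A_{ij}=[-\alpha_{ij},\alpha_{ij}]\cap\frac{2\pi}{M}\mathbb Z$. Intervals centred at the phase differences of a reference vector reduce to this form by rotating the variables. We call the graph with edge lengths $\alpha_{ij}$ the *network*. The matrix $Q$ may be dense and unrelated to it.

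Constraints of this kind describe voltages in power systems [2], and objectives of this kind describe the signal-to-noise ratio of a radar code [5]. For unit moduli and $M\ge3$ equally spaced phases, with no limits on their differences, the classical semidefinite relaxation can be rounded to a solution with at least the fraction
$$\mu_M=\frac{(M\sin(\pi/M))^2}{4\pi}$$
of its value [6, 7]. Once limits are present, no such guarantee survives, because the classical relaxation ignores them.

Stronger relaxations were developed in [2, 3, 4]. Xu, Lu, Deng and Liu [1] described the convex hull associated with each pair of variables and obtained from it the relaxation (ECSDP). They observed large numerical gains, and they asked whether (ECSDP) also has a better theoretical approximation ratio, naming waveform design as an example. To our knowledge, no approximation guarantee has been available for (P) with general limits.

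We show that (ECSDP) has such a guarantee, and that it is governed by the geometry of the network. Our contributions are as follows.

- **Upper bounds.** One randomized polynomial-time algorithm achieves the ratio $O(\log n)$ on all networks, $O(\log r+\log\log n)$ on $K_r$-minor-free networks, and $O(\kappa+\log\log n)$ in doubling dimension $\kappa$ (Theorem 2). The constants do not depend on $Q$, $M$, the limits or the modulus bounds.
- **Lower bounds.** The dependence on $\kappa$ is optimal, and the dependence on $r$ is optimal up to a factor $\log\log r$. In bounded doubling dimension, the worst-case ratio is $(\log\log n)^{1-o(1)}$ (Theorem 5). Under a standard complexity assumption, every efficient algorithm loses a power of $\log\log n$ there (Theorem 6).
- **Waveform design.** If phases are only quantized, the worst-case ratio does not improve (Theorem 3).

Section 2 presents the algorithm and its analysis. Section 3 compares the result with known bounds. Section 4 proves the lower bounds, and Section 5 states what remains unsettled.

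We write $A\cdot B=\operatorname{Trace}(A^\dagger B)$ and $\|x\|_Q=(x^\dagger Qx)^{1/2}$. Unmarked norms are Euclidean or spectral, $\mathbf 1$ is the all-one vector, and arguments are taken modulo $2\pi$. The shortest-path distance of the network is $d_{ij}$. Its *doubling dimension* is at most $\kappa$ if every ball is covered by $2^\kappa$ balls of half the radius. Optimal values are denoted by $v_{\rm P}$ and $v_{\rm ECSDP}$, and the *ratio* of an instance is $v_{\rm ECSDP}/v_{\rm P}$. All implicit constants are absolute, and $n\ge3$ in bounds involving $\log\log n$.

## 2 A rounding algorithm for the enhanced semidefinite relaxation

Adding phase differences along a shortest path shows that every feasible point satisfies $\arg(x_ix_j^\dagger)\in[-d_{ij},d_{ij}]$. We therefore use $\mathcal A_{ij}=[-d_{ij},d_{ij}]$ for all pairs, intersected with $\frac{2\pi}{M}\mathbb Z$ in the discrete case. This does not change (P). Let
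$$\mathcal H_{ij}=\{(r_i^2,r_j^2,r_ir_j): l_i\le r_i\le u_i,\ l_j\le r_j\le u_j\}.$$
The relaxation of [1] then reads

$$
\begin{aligned}
\max\ & Q\cdot X\\
\text{s.t. }& X\succeq0,\quad R\succeq0,\quad X_{ii}=R_{ii},\quad i=1,\dots,n,\\
&(R_{ii},R_{jj},R_{ij})\in\operatorname{Conv}(\mathcal H_{ij}),\quad i<j,\\
&X_{ij}\in R_{ij}\operatorname{Conv}\{e^{\mathrm i\theta}:\theta\in\mathcal A_{ij}\},\quad i<j.
\end{aligned}\tag{ECSDP}
$$

Explicit linear and second-order cone descriptions of these hulls are given in [1]. Both problems are invariant under positive rescaling of the variables, so we assume $u_i=1$ in this section.

Put $\delta_i=1-l_i$. Define a pseudometric by $D_{ii}=0$ and $D_{ij}=d_{ij}+\delta_i+\delta_j$ for $i\ne j$, and let
$$\mathcal K=\{h\in\mathbb R^n: |h_i|\le1,\ |h_i-h_j|\le D_{ij}\ \text{for all } i,j\}.$$
A real matrix $F$ with rows $f_1,\dots,f_n$ is *admissible* if $\|f_i\|\le1$ and $\|f_i-f_j\|\le D_{ij}$ for all $i,j$. The first two propositions reduce the rounding of (ECSDP) to the rounding of an admissible matrix to a point of $\mathcal K$.

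**Proposition 1.** *Let $(X,R)$ be feasible for (ECSDP), and write $\operatorname{Re}X=FF^T$. Then $F$ is admissible and $Q\cdot FF^T\ge\frac12Q\cdot X$.*

*Proof.* The linear inequalities $0\le R_{ij}\le1$, $R_{ii}\le1$ and $R_{ii}+R_{jj}-2R_{ij}\le(\delta_i+\delta_j)^2$ hold on $\mathcal H_{ij}$, hence on its hull. The phase constraint gives $\operatorname{Re}X_{ij}\ge R_{ij}(1-d_{ij}^2/2)$. Thus $\|f_i\|\le1$ and
$$\|f_i-f_j\|^2=R_{ii}+R_{jj}-2\operatorname{Re}X_{ij}\le(\delta_i+\delta_j)^2+d_{ij}^2\le D_{ij}^2.$$
The last claim follows from $2\operatorname{Re}X-X=\overline X\succeq0$. ∎

**Proposition 2.** *From any $h\in\mathcal K$, one can compute in polynomial time a feasible point $x$ of (P) with $\|x\|_Q\ge\|h\|_Q/(2\pi)$.*

*Proof.* Let $\theta_i$ be the projection of $\min_j(h_j+\delta_j+d_{ij})$ onto $[-1,1]$. Then $|\theta_i-\theta_j|\le d_{ij}$. Every term of the minimum is at least $h_i-\delta_i$, and the term $j=i$ equals $h_i+\delta_i$. Since $|h_i|\le1$, the vector $b=h-\theta$ satisfies $|b_i|\le\delta_i$.

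Let $b^+$ and $b^-$ be the positive and negative parts of $b$, and define componentwise
$$x^1=e^{\mathrm i\arcsin(\theta/2)},\quad x^2=e^{-\mathrm i\arcsin(\theta/2)},\quad x^3=\mathbf1-b^-,\quad x^4=\mathbf1-b^+.$$
The function $t\mapsto\arcsin(t/2)$ is 1-Lipschitz on $[-1,1]$, so all four vectors are feasible in the continuous case. Since
$$h=-\mathrm i(x^1-x^2)+x^3-x^4,$$
one of them has $\|x^a\|_Q\ge\|h\|_Q/4$.

In the discrete case, $x^3$ and $x^4$ remain feasible. For $a=1,2$, write $x^a=e^{\mathrm i\omega}$ with $\omega=\pm\arcsin(\theta/2)$. For $\phi\in[0,2\pi/M)$, obtain the unit-modulus vector $x(\phi)$ by rounding each phase $\omega_i+\phi$ down to a multiple of $2\pi/M$. The limits are such multiples, so $x(\phi)$ is feasible. For uniform $\phi$, each rounding error is uniform on $[0,2\pi/M)$. Hence
$$\mathbb E[e^{-\mathrm i\phi}x(\phi)]=c_Mx^a,\qquad |c_M|=\frac M\pi\sin\frac\pi M\ge\frac2\pi.$$
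There are at most $n+1$ distinct vectors $x(\phi)$, and the best one has $\|x(\phi)\|_Q\ge\frac2\pi\|x^a\|_Q$. ∎

The network enters the analysis through one parameter. We call it *$s$-coverable* if, for every $\Delta>0$, there is a family of vertex sets such that:

- each set has $d$-diameter at most $9\Delta$;
- each vertex lies in at most $s$ sets;
- any two vertices at distance at most $\Delta$ lie in a common set.

**Proposition 3.** *Every network is $n$-coverable. A network of doubling dimension $\kappa$ is $4^\kappa$-coverable. A $K_r$-minor-free network is $O(r^4)$-coverable.*

*Proof.* For the first claim, take all balls of radius $\Delta$.

For the second, choose a maximal set of vertices with mutual distances greater than $\Delta$, and take the balls of radius $2\Delta$ about them. A ball of radius $2\Delta$ is covered by $4^\kappa$ balls of radius $\Delta/2$, so it contains at most $4^\kappa$ centres.

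For the third, contract the edges of length zero and apply Conroy and Filtser [9, Theorem 5] with $\varepsilon=1$. For every weighted $K_r$-minor-free graph and every $\Delta$, that theorem gives sets of diameter at most $(8+\varepsilon)\Delta$ such that each ball of radius $\Delta$ lies in one of them and each vertex lies in $O(r^4/\varepsilon^2)$ of them. ∎

Let $\xi$ be a standard real Gaussian vector and let $g=F\xi$. The usual way to move $g$ into $\mathcal K$ is to divide it by a multiple of $\sqrt{\log n}$, so that all constraints hold at once. We shall instead discard a few coordinates and recompute them. The next proposition shows that only polylogarithmically many events decide whether a given coordinate must be discarded. The counting of scales by volume growth is familiar from metric embeddings [10].

**Proposition 4.** *Suppose that the network is $s$-coverable, $F$ is admissible and $t\ge1$. There is a vertex set $U=U(\xi)$ such that*
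$$|g_i|\le t,\qquad |g_i-g_j|\le44\,tD_{ij}\qquad(i,j\in U),$$
*and, for every $i$,*
$$\mathbb P(i\notin U)\le p:=\bigl(4+2s\lceil\log_2(12n)\rceil\log_2n\bigr)e^{-t^2/2}.$$

*Proof.* Balls in this proof refer to $D$. For each $\Delta=2^a$, $a\in\mathbb Z$, take a cover as above and delete the vertices with $\delta_i>\Delta$. The remaining sets have $D$-diameter at most $11\Delta$. Distinct vertices with $D_{ij}\le\Delta$ still lie in a common set. In each nonempty set $C$, choose a vertex $z_C$ that maximizes the cardinality $|B(z,\Delta/n)|$ over $z\in C$.

Let $U$ consist of the vertices $i$ for which $|g_i|\le t$ and
$$|g_i-g_{z_C}|\le11t\Delta\quad\text{for every scale }\Delta\text{ and every set }C\ni i\text{ at that scale}.\tag{1}$$
If $i,j\in U$ and $\Delta/2<D_{ij}\le\Delta$, a common set gives $|g_i-g_j|\le22t\Delta\le44tD_{ij}$. If $D_{ij}=0$, then $g_i=g_j$.

Fix $i$. We split the conditions in (1) into two groups.

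Suppose first that $D_{iz_C}\le2\Delta/n$. A violation then implies that $|g_i-g_z|>5tnD_{iz}$ for some vertex $z$. All such violations together have probability at most $2ne^{-25t^2n^2/2}\le2e^{-t^2/2}$.

Suppose next that $D_{iz_C}>2\Delta/n$. The balls of radius $\Delta/n$ about $i$ and $z_C$ are disjoint and lie in $B(i,12\Delta)$. By the choice of $z_C$,
$$|B(i,12\Delta)|\ge2\,|B(i,\Delta/n)|.\tag{2}$$
Put $q=\lceil\log_2(12n)\rceil$. For exponents $a$ in one residue class modulo $q$, the intervals $[\Delta/n,12\Delta]$ have disjoint interiors. Thus (2) holds for at most $\log_2n$ exponents in each class. The second group therefore has at most $sq\log_2n$ conditions.

Each of these fails with probability at most $2e^{-t^2/2}$, because $\|f_i-f_{z_C}\|\le11\Delta$. The same bound holds for the event $|g_i|>t$. A union bound completes the proof. ∎

We now recompute the discarded coordinates by McShane's extension formula, as in Lipschitz truncation [11]. The remaining error is removed by iteration, a standard device in proofs of Khintchine inequalities [12].

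**Theorem 1.** *For an $s$-coverable network there is a number $\lambda$, with $\lambda^2=O(\log s+\log\log n)$, that has the following property. For every admissible $F$, there is a random vector $h^*=h^*(\xi)\in\mathcal K$ with*
$$\mathbb E[h^*\xi^T]=F/\lambda.$$

*Proof.* Choose $t\ge1$ with $t^2=O(\log s+\log\log n)$ so that the number $p$ of Proposition 4 satisfies
$$(2+44t)(2p)^{1/4}\le\tfrac12.$$
Let $h_i$ be the projection of $\min_{j\in U}(g_j+44tD_{ij})$ onto $[-44t,44t]$, and put $h=0$ if $U$ is empty. Then $h\in44t\,\mathcal K$, and $h_i=g_i$ for $i\in U$.

The residual $F'=F-\mathbb E[h\xi^T]$ has rows $f_i'=\mathbb E[(g_i-h_i)\xi]$. Put $Z=(g_i-g_j)-(h_i-h_j)$. This variable vanishes outside an event of probability at most $2p$, and $\|Z\|_{L_4}\le(2+44t)D_{ij}$. Bessel's and Hölder's inequalities give
$$\|f_i'-f_j'\|\le\|Z\|_{L_2}\le(2p)^{1/4}\|Z\|_{L_4}\le\tfrac12D_{ij}.$$
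The same argument with $Z=g_i-h_i$ gives $\|f_i'\|\le\frac12$. Hence $2F'$ is admissible.

Starting with $F_0=F$, apply this construction to $F_a$ to obtain $h^{(a)}$, and set $F_{a+1}=2(F_a-\mathbb E[h^{(a)}\xi^T])$. The same $\xi$ is used throughout. The sum $\sum_{a\ge0}2^{-a}h^{(a)}$ lies in $88t\,\mathcal K$. Its correlation with $\xi$ telescopes to $F$, because the matrices $F_a$ are bounded. Divide this sum by $\lambda=88t$. ∎

The algorithm does not need the covers or the vector $h^*$. It solves a linear program whose optimum is at least as good.

**Algorithm 1.** The input is a feasible point $(X,R)$ of (ECSDP).

1. Factor $\operatorname{Re}X=FF^T$ and sample $g=F\xi$.
2. Find $h\in\mathcal K$ that maximizes $g^T(\operatorname{Re}Q)h$.
3. Return the point $x$ that Proposition 2 constructs from $h$.

**Theorem 2.** *Algorithm 1 runs in polynomial time and returns a feasible point of (P) with*
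$$\mathbb E[x^\dagger Qx]\ge\frac{Q\cdot X}{\Lambda},\qquad \L=O(\log s+\log\log n),$$
*whenever the network is $s$-coverable. In particular, $v_{\rm P}\le v_{\rm ECSDP}\le\Lambda v_{\rm P}$, where*
$$\Lambda=\begin{cases}O(\log n)&\text{for every network},\\ O(\log r+\log\log n)&\text{for }K_r\text{-minor-free networks},\\ O(\kappa+\log\log n)&\text{for doubling dimension }\kappa.\end{cases}$$

*Proof.* Put $P=\operatorname{Re}Q\succeq0$ and $W=P\cdot FF^T=\mathbb E\|g\|_Q^2$. Since $h^*(\xi)$ is feasible in Step 2,
$$\mathbb E[g^TPh]\ge\mathbb E[g^TPh^*]=W/\lambda.$$
By the Cauchy–Schwarz inequality, the left side is at most $(W\,\mathbb E\|h\|_Q^2)^{1/2}$. Thus $\mathbb E\|h\|_Q^2\ge W/\lambda^2$. Propositions 1 and 2 give the claim with $\Lambda=8\pi^2\lambda^2=O(\log s+\log\log n)$. Proposition 3 supplies the three values of $s$. ∎

The output value never exceeds $v_{\rm ECSDP}$. For optimal $X$, one run therefore reaches $v_{\rm ECSDP}/(2\Lambda)$ with probability at least $1/(2\Lambda)$, and independent repetitions amplify this probability.

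**Remark 1.** The proof does not use $R\succeq0$, so it also applies to the weaker relaxation (ECSDP1) of [1]. For fixed moduli, the pair constraints are needed only on $\mathcal E$, by the triangle inequality.

For variable moduli, the other pairs are essential. Take a path with $\alpha_{ij}=0$, moduli in $[1-1/n,1]$ and objective $|x_1-x_n|^2$, so that $v_{\rm P}=n^{-2}$. Let $R$ be the second moment matrix of independent moduli, each uniform on $\{1-1/n,1\}$. Put $X_{ij}=R_{11}\cos((i-j)\phi)$, where $\phi=\arccos(R_{12}/R_{11})\sim1/(\sqrt2\,n)$. This point satisfies the constraints on the edges, and its value stays bounded away from zero. Without the other pairs, the ratio is thus $\Omega(n^2)$.

## 3 Comparisons with existing approximation bounds

### 3.1 Comparison with the classical relaxation

The classical relaxation keeps only $X\succeq0$ and $l_i^2\le X_{ii}\le u_i^2$. For two unit-modulus variables and the objective $|x_1-x_2|^2$, its value is $4$, whereas $v_{\rm P}\le\alpha_{12}^2$. Theorem 2 therefore replaces an unbounded ratio by one that is independent of the limits.

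The outcome is different for the waveform design problem discussed in [1, 5]:
$$\max\Bigl\{x^\dagger Qx:\ x^\dagger x=n,\ |x_i|^2\le\gamma,\ \arg x_i\in\tfrac{2\pi}M\mathbb Z\Bigr\}.\tag{W}$$
Here $Q\succeq0$, and zero entries are allowed. The enhanced relaxation is (ECSDP) with $l_i=0$, $u_i=\sqrt\gamma$, $\mathcal A_{ij}=\frac{2\pi}M\mathbb Z$ and the additional constraint $\operatorname{Trace}X=n$. The next proof adapts the classical Gaussian gap example; see [13].

**Theorem 3.** *Fix $M\ge3$ and $\gamma\ge1$. Over all instances of (W) with $Q\ne0$, the infimum of the optimal value divided by the relaxation value equals $\mu_M$, for both the classical and the enhanced relaxation.*

*Proof.* By [6, 7], for any $Q'\succeq0$ and any $Y\succeq0$ with unit diagonal, some vector $z$ of $M$th roots of unity satisfies $z^\dagger Q'z\ge\mu_M\,Q'\cdot Y$. Given a feasible $X$, fix $|x_i|=\sqrt{X_{ii}}$ and apply this result to the phases. This gives the lower bound for both relaxations. It remains to prove the upper bound for the enhanced one.

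Let $m=k^2$, let $A\in\mathbb C^{m\times k}$ have independent standard complex Gaussian entries, and put $Q=AA^\dagger$. As $k\to\infty$, Gaussian tail bounds give, with probability tending to one,
$$\|A\|\le2\sqrt m,\qquad \max_i|Q_{ii}-k|=o(k),\qquad\max_{i\ne j}|Q_{ij}|=o(k).$$
Set $X_{ij}=\gamma Q_{ij}/\sqrt{Q_{ii}Q_{jj}}$. Pad $Q$ and $X$ with zeros to order $n=\lceil\gamma m\rceil$. If $n>\gamma m$, put $X_{nn}=n-\gamma m$. Finally, let $R_{ij}=\sqrt{X_{ii}X_{jj}}$.

The regular $M$-gon contains the disc of radius $\cos(\pi/M)>0$. Hence $(X,R)$ is feasible for large $k$. Since $\operatorname{rank}Q\le k$,
$$Q\cdot X\ge(1-o(1))\frac{\gamma}{k}\,Q\cdot Q\ge(1-o(1))\frac{\gamma(\operatorname{Trace}Q)^2}{k^2}=(1-o(1))\gamma m^2.$$

Let $\psi(z)=\max_{\omega^M=1}\operatorname{Re}(\overline\omega z)\ge0$. Every feasible $x$ satisfies
$$\|x\|_Q\le\sqrt\gamma\max_{\|a\|=1}\sum_{i=1}^m\psi((Aa)_i).$$
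For fixed $a$, the sum has mean $m\cdot\frac{\sqrt\pi}2\cdot\frac M\pi\sin\frac\pi M=m\sqrt{\mu_M}$. By Gaussian concentration, it exceeds this mean by $\varepsilon m$ with probability at most $e^{-\varepsilon^2m}$.

The sum is $2m$-Lipschitz in $a$ when $\|A\|\le2\sqrt m$. A union bound over an $\varepsilon$-net of size at most $(3/\varepsilon)^{2k}$ shows that, with probability tending to one, the optimum is at most $\gamma m^2(\sqrt{\mu_M}+3\varepsilon)^2$. Let $k\to\infty$ and then $\varepsilon\to0$. ∎

### 3.2 Comparison with bounds for real quadratic programs

Nemirovski, Roos and Terlaky [8] proved the ratio $O(\log m)$ for homogeneous quadratic maximization over $m$ concentric ellipsoids. Applied to $\mathcal K$, this gives $O(\log n)$, even for planar networks. Theorem 2 improves that bound exponentially for minor-free and doubling networks.

The Grothendieck constant of a graph [14] also relates a semidefinite gap to a graph. There the graph is the support of the objective, whereas here it describes the constraints. For the variance objective, maximization over Lipschitz functions defines the spread constant [15], and its relaxation is maximum variance unfolding [16].

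Lipschitz functions form the dual of the transportation cost space. The cotype of these spaces was first studied by Bourgain [17], and cotype 2 was recently established for diamond and Laakso graphs [18, 19]. Those two results concern special recursive families, while Theorem 2 allows arbitrary edge lengths on any minor-free graph.

## 4 Further discussions on the sharpness of the bounds

All instances in this section have unit moduli and continuous phases. For narrow limits, they reduce to optimization over Lipschitz functions.

**Proposition 5.** *Consider a connected network with edge lengths $\rho_{ij}\ge0$ of total length $L$, and a real symmetric $Q$ with $Q\mathbf1=0$. Let $m(Q)$ be the maximum of $h^TQh$ over 1-Lipschitz functions $h$. If $\alpha_{ij}=\tau\rho_{ij}$ and $\tau L\le1$, then*
$$|v_{\rm P}-\tau^2m(Q)|\le2n\|Q\|(\tau L)^3.$$
*Moreover, every 1-Lipschitz vector-valued map $F$ satisfies $\liminf_{\tau\to0}\tau^{-2}v_{\rm ECSDP}\ge Q\cdot FF^T$.*

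*Proof.* Represent each phase difference of a feasible point in $[-\alpha_{ij},\alpha_{ij}]$. The sum around a cycle is a multiple of $2\pi$ of absolute value at most one, so it vanishes. Up to a common phase, the feasible points are therefore exactly $x=e^{\mathrm i\tau h}$, with $h$ 1-Lipschitz and $h_1=0$. We have $|h_i|\le L$ and $|x_i-1-\mathrm i\tau h_i|\le(\tau L)^2/2$. Since $x^\dagger Qx=(x-\mathbf1)^\dagger Q(x-\mathbf1)$, the first claim follows.

For the second, let $v_i=(1,\tau f_i)/\|(1,\tau f_i)\|$. Radial projection onto the unit sphere shortens curves outside the open unit ball. The angle $\beta_{ij}$ between $v_i$ and $v_j$ is thus at most $\tau\|f_i-f_j\|\le d_{ij}$. The entry $X_{ij}=v_i^Tv_j$ is the midpoint of $e^{\pm\mathrm i\beta_{ij}}$, so $(X,\mathbf1\mathbf1^T)$ is feasible. Its value is $\tau^2Q\cdot FF^T+O(\tau^3)$. ∎

**Remark 2.** The assumption $Q\succeq0$ cannot be removed from Theorem 2. On a star with unit lengths, the 1-Lipschitz functions that vanish at the centre form a cube. Indefinite forms on the cube can have gap $\Omega(\log n)$ [14], and Proposition 5 transfers this gap to (ECSDP).

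Our basic example averages a discrete gradient over a box. This idea is close to constructions of Bourgain [17] and of Godefroy and Kalton [20]. Let $S_k=\{0,\dots,9k^2\}^k$, and define
$$(\Gamma h)_i=\mathbb E[h(z+e_i)-h(z)],\qquad i=1,\dots,k,$$
where $z$ is uniform on $\{0,\dots,9k^2-1\}^k$. The map $\Gamma$ annihilates constants and sends the $i$th coordinate function to $e_i$.

**Proposition 6.** *If $h$ is 1-Lipschitz on $S_k$ for the $\ell_2$ metric, then $\|\Gamma h\|\le4$. If it is 1-Lipschitz for the $\ell_\infty$ metric, then $\|\Gamma h\|_1\le2$.*

*Proof.* Let $q\in\{2,\infty\}$ denote the metric, and extend $h$ to a 1-Lipschitz function on $\mathbb Z^k$. For $v\in\mathbb Z^k$, telescope $h(z+v)-h(z)$ along a shortest lattice path. There are $\|v\|_1$ increments, each bounded by one. Each is evaluated at a translate of $z$ whose law is within total variation distance $\|v\|_1/(9k^2)$ of the law of $z$. Therefore
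$$v^T\Gamma h\le\|v\|_q+\frac{2\|v\|_1^2}{9k^2}.$$

For $q=\infty$, take $v$ to be the sign vector of $\Gamma h$.

For $q=2$ and $\Gamma h\ne0$, take an integer vector $v$ nearest to $\sqrt k\,\Gamma h/\|\Gamma h\|$. Then $v^T\Gamma h\ge\frac12\sqrt k\,\|\Gamma h\|$, $\|v\|\le\frac32\sqrt k$ and $\|v\|_1\le\frac32k$. These inequalities give $\|\Gamma h\|\le4$. ∎

The box has large doubling dimension. The next theorem reproduces its Lipschitz functions on a planar grid with sparse shortcuts. Each scale holds copies of the given metric, and the errors from different scales cancel on average. Related multiscale shortcut constructions appear in [21, 22].

**Theorem 4.** *Let $\rho$ be a metric on $S=\{0,\dots,N-1\}$, $N\ge2$, with nonzero distances in $[1,N]$. There is a connected network $G$ with maximum degree at most five, doubling dimension $O(1)$ and at most $\exp(O(N^{10}))$ vertices, together with a linear map $T$ from functions on $G$ to functions on $S$, such that:*

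*(a) $T$ maps constants to constants, and 1-Lipschitz functions to 2-Lipschitz functions;*

*(b) for every 1-Lipschitz $F:S\to\mathbb R^k$, there is a 1-Lipschitz $\widehat F:G\to\mathbb R^k$ for which $T\widehat F-F$ is constant.*

*Proof.* **The network.** Put $B=4N^4$, $J=8NB^2$ and $w_j=B^{j-1}$. For $\sigma\in S^J$ and $0\le j\le J$, define
$$y(\sigma)=2N\sum_{i=1}^Jw_i\sigma_i,\qquad H_j=2N(N-1)\sum_{i=1}^jw_i.$$
Thus $H_0=0$, and $H_j\le2N^2w_j\le w_{j+1}/8$ for $j\ge1$. If $j$ is the largest index at which $\sigma$ and $\sigma'$ differ, and $\sigma_j>\sigma_j'$, then
$$y(\sigma)-y(\sigma')\ge2Nw_j-H_{j-1}\ge(2N-1)w_j.\tag{3}$$

A *band of level $j$* is an interval $[y(\sigma),y(\sigma)+H_j]$ with $\sigma_1=\dots=\sigma_j=0$. Each band of level $j<J$ lies in a band of level $j+1$. By (3), distinct bands of level $j$ are separated by gaps of length at least $3w_{j+1}$.

Start with the grid $\{0,\dots,w_{J+1}\}\times\{0,\dots,H_J\}$, with unit edge lengths. We call the two coordinates the column and the height. Assign to the pairs $\{a,b\}\subset S$ distinct offsets
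$$o_{ab}\in8N^2\bigl\{1,\dots,\tbinom N2\bigr\}.$$
All offsets are less than $B$. Let $\mathcal C_j=w_{j+1}\mathbb Z\cap[0,w_{J+1})$.

For each $j=1,\dots,J$, each pair $\{a,b\}$, each $c\in\mathcal C_j$ and each level-$j$ band with lower end $y_0$, add an edge of length $w_j\rho(a,b)$ between
$$(c+o_{ab}w_j,\ y_0+2Naw_j)\quad\text{and}\quad(c+o_{ab}w_j,\ y_0+2Nbw_j).$$
We call it a *shortcut of level $j$*. Its column is divisible by $w_j$ but not by $w_{j+1}$, so the column determines both $j$ and $\{a,b\}$. Hence every vertex has at most one shortcut. The number of vertices is at most $B^{2J+1}=\exp(O(N^{10}))$.

**Doubling dimension.** Shortcuts are vertical, so a path of length at most $t$ changes the column by at most $t$. If it uses only shortcuts of level at most $i$, then it changes the height by at most
$$2t+H_i.\tag{4}$$
Indeed, all heights outside the level-$i$ bands must be crossed by grid edges, and each gap is longer than a band.

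Consider a ball of radius $t\ge1$ about a vertex $v$; smaller balls are single points. Let $j\le J$ be largest with $w_j\le t$. Paths of length at most $t$ use no shortcut of higher level. If $t\ge2N^2w_j$, then (4) places the ball in a rectangle with half-sides $t$ and $3t$.

Suppose that $t<2N^2w_j$. The columns of level $j$ are at least $8N^2w_j$ apart, so the ball meets at most one of them. By (4), its heights lie in an interval of length less than $12N^2w_j<w_{j+1}$, so it meets at most one level-$j$ band. It therefore meets at most one shortcut of level $j$.

Every point of the ball is then reached from $v$, or from an end of that shortcut, by a path of length at most $t$ that uses only lower levels. Since $H_{j-1}\le t$, the ball lies in three rectangles with half-sides $t$ and $3t$.

In both cases, $O(1)$ grid balls of radius $t/2$ cover the ball. Shortcuts only decrease distances, so the doubling dimension is $O(1)$.

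**Proof of (a).** Let $\sigma$ be uniform on $S^J$, and let $c_j$ be uniform on $\mathcal C_j$ and independent of $\sigma$. Define
$$(Th)(a)=\frac1J\sum_{j=1}^J\frac1{w_j}\,\mathbb E\bigl[h(c_j,y(\sigma))\mid\sigma_j=a\bigr].$$
This maps constants to constants. Let $h$ be 1-Lipschitz, fix $a\ne b$, and put
$$\eta_j=N\bigl(1_{\{\sigma_j=a\}}-1_{\{\sigma_j=b\}}\bigr).$$
The variables $\eta_j$ are independent, with mean zero and variance $2N$.

First move each evaluation point to the column of the corresponding shortcut, and set
$$W_j=w_j^{-1}\,\mathbb E\bigl[\eta_j\,h(c_j+o_{ab}w_j,y(\sigma))\bigr].$$
Pair the addresses $\sigma$ that differ only in having $a$ or $b$ in position $j$. Their evaluation points are joined by one shortcut and at most $2H_{j-1}$ grid edges. Hence $|W_j|\le\rho(a,b)+\frac14$.

To bound the effect of the move, write $\partial h(c,y)=h(c+1,y)-h(c,y)$. Let $\chi_j(c)$ be the indicator of the condition $c\bmod w_{j+1}<o_{ab}w_j$. For $c$ uniform on $\{0,\dots,w_{J+1}-1\}$ and independent of $\sigma$, horizontal telescoping gives
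$$(Th)(a)-(Th)(b)=\frac1J\sum_jW_j-\frac BJ\,\mathbb E\Bigl[\partial h(c,y(\sigma))\sum_j\chi_j(c)\eta_j\Bigr].$$
We have $|\partial h|\le1$, and the inner sum has second moment at most $2NJ$. The last term is therefore at most $B\sqrt{2N/J}=\frac12$ in absolute value. It follows that
$$|(Th)(a)-(Th)(b)|\le\rho(a,b)+\tfrac34\le2\rho(a,b).$$

**Proof of (b).** Put $\widehat F(c,y(\sigma))=\sum_jw_jF(\sigma_j)$, and interpolate linearly between consecutive heights $y(\sigma)$. If $j$ is the largest index at which two addresses differ, then their values differ by at most $N\sum_{i\le j}w_i\le(2N-1)w_j$. By (3), $\widehat F$ is 1-Lipschitz on the grid edges.

Across a shortcut, it changes by $w_j\|F(a)-F(b)\|\le w_j\rho(a,b)$. Finally, $\mathbb E[\widehat F(c_j,y(\sigma))\mid\sigma_j=a]$ equals $w_jF(a)$ plus a vector independent of $a$. Thus $T\widehat F-F$ is constant. ∎

**Theorem 5.** *The following lower bounds hold for the ratio of (ECSDP).*

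*(a) As $r\to\infty$, every connected graph with a $K_r$ minor carries an instance with ratio $\Omega(\log r/\log\log r)$.*

*(b) For every $\kappa\ge1$, there is an instance of doubling dimension at most $\kappa$ with ratio $\Omega(\kappa)$.*

*(c) For infinitely many $n$, there is an instance with maximum degree at most five, doubling dimension $O(1)$ and ratio $\Omega(\log\log n/\log\log\log n)$.*

*Proof.* Give the complete graph on $S_k$ Euclidean edge lengths, and put $Q=\Gamma^T\Gamma$. The identity map $F:S_k\to\mathbb R^k$ has $Q\cdot FF^T=k$, while $m(Q)\le16$ by Proposition 6. By Proposition 5, the ratio is at least $k/17$ for small $\tau$. The doubling dimension is $O(k)$, which proves (b).

The box has $N=(9k^2+1)^k$ points. For (a), choose the largest $k$ with $N\le r$. Partition the graph into $N$ connected, pairwise adjacent sets, indexed by $S_k$. Give length zero to edges inside a set, and length $\|a-b\|$ to edges between the sets $a$ and $b$. The Lipschitz functions are then exactly those of $S_k$, so the preceding example applies.

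For (c), apply Theorem 4 to $S_k$, and put $Q=(\Gamma T)^T\Gamma T$. Then $m(Q)\le64$ and $Q\cdot\widehat F\widehat F^T=k$. The ratio is at least $k/65$ for small $\tau$, and $\log\log n=O(k\log k)$. ∎

Thus, for any connected graph whose largest clique minor has order $r\ge\log n$, the worst-case ratio is determined within a factor $O(\log\log r)$.

The construction also limits other algorithms. We use the following consequence of the PCP and parallel repetition theorems [23, 24]. There is a constant $c_0>0$ such that, for every $\ell\ge1$, a 3SAT formula of size $\nu$ can be converted in time $\nu^{O(\ell)}$ into a bipartite graph with a map $\pi_{vw}:[7^\ell]\to[2^\ell]$ on each edge. A labeling satisfies the edge $(v,w)$ if $\pi_{vw}$ sends the label of $v$ to the label of $w$. For a satisfiable formula, some labeling satisfies all edges. For an unsatisfiable formula, every labeling satisfies at most a fraction $2^{-c_0\ell}$.

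**Theorem 6.** *There are constants $\kappa_0,c>0$ such that the following holds for (P) on networks with maximum degree at most five and doubling dimension at most $\kappa_0$. Approximating $v_{\rm P}$ within any constant factor is NP-hard. Moreover, no polynomial-time algorithm approximates it within $(\log\log n)^c$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(\nu^{O(\log\log\log\nu)})$.*

*Proof.* Put $k=7^\ell$, and apply Theorem 4 to $S_k$ with the $\ell_\infty$ metric. Every 1-Lipschitz function $h$ on the resulting network $G$ satisfies $\|\Gamma Th\|_1\le4$. Every coordinate vector of $\mathbb R^k$ equals $\Gamma Th$ for some such $h$.

Take one copy of $G$ for each left vertex $v$. Join the corners $(0,0)$ of these copies in a path, with edge lengths equal to the diameter of $G$. A ball of smaller radius lies in one copy, and at larger radii the network is covered as a path of copies. The doubling dimension thus remains bounded, and the degree remains at most five.

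For a function $h$, let $p_v=\Gamma Th_v$, where $h_v$ is the restriction to copy $v$. Extend $\pi_{vw}$ linearly by $e_a\mapsto e_{\pi_{vw}(a)}$. For a uniformly random edge $(v,w)$, define
$$h^TQh=\mathbb E_w\bigl\|\mathbb E[\pi_{vw}p_v\mid w]\bigr\|^2.$$
This is the collision objective of Dinur and Steurer [25]. It satisfies $Q\succeq0$ and $Q\mathbf1=0$.

If the formula is satisfiable, let $p_v$ be the coordinate vector of the label of $v$ in a satisfying labeling. Shift the corresponding functions $h_v$ so that they agree at the corners. This gives $m(Q)\ge1$.

If the formula is unsatisfiable, take any 1-Lipschitz $h$. The vectors $q_v=|p_v|/4$ and $q_w=\mathbb E[\pi_{vw}q_v\mid w]$ are nonnegative and have sum at most one. Complete them to probability vectors and choose all labels independently. Comparing with the expected fraction of satisfied edges gives
$$h^TQh\le16\,\mathbb E\|q_w\|^2=16\,\mathbb E[q_w^T\pi_{vw}q_v]\le16\cdot2^{-c_0\ell}.$$

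By Proposition 5, a rational $\tau$ with polynomially many bits gives $|\tau^{-2}v_{\rm P}-m(Q)|\le\frac12\,2^{-c_0\ell}$. The two cases are then separated by a factor $\Omega(2^{c_0\ell})$. Constant $\ell$ proves the first assertion.

For the second, take the largest $\ell$ with $k\le\sqrt{\log\log\nu}$. Since $\log\log|G|=O(k\log k)$, we have $|G|\le\nu$ for large $\nu$. The reduction takes time $\nu^{O(\log\log\log\nu)}$, and its gap is at least a fixed power of $\log\log n$. ∎

## 5 Conclusions

We have shown that the pairwise hulls of [1] give a uniform approximation guarantee under phase difference limits, although they do not improve the worst-case ratio for quantization alone. The ratio is $O(\log\log n)$ when the network excludes a fixed minor or has bounded doubling dimension. For the second class, this order is correct up to a factor $\log\log\log n$.

Two questions are not settled here. First, the networks of Theorem 4 have no fixed excluded minor, so our lower bound does not decide whether the ratio is constant on all weighted planar networks. Second, our analysis covers symmetric intervals and does not include the additional quadratic constraints allowed in [1]. Identifying conditions under which it extends to those constraints would bring it closer to optimal power flow.

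## References

1. Xu, Y., Lu, C., Deng, Z., Liu, Y.-F.: New semidefinite relaxations for a class of complex quadratic programming problems. J. Glob. Optim. (2023). arXiv:2305.09934
2. Chen, C., Atamtürk, A., Oren, S.S.: A spatial branch-and-cut method for nonconvex QCQP with bounded complex variables. Math. Program. 165 (2017)
3. Lu, C., Liu, Y.-F., Zhang, W.-Q., Zhang, S.: Tightness of a new and enhanced semidefinite relaxation for MIMO detection. SIAM J. Optim. 29 (2019)
4. Lu, C., Liu, Y.-F., Zhou, J.: An enhanced SDR based global algorithm for nonconvex complex quadratic programs with signal processing applications. IEEE Open J. Signal Process. 1 (2020)
5. De Maio, A., Huang, Y., Piezzo, M., Zhang, S., Farina, A.: Design of optimized radar codes with a peak to average power ratio constraint. IEEE Trans. Signal Process. 59 (2011)
6. So, A.M.-C., Zhang, J., Ye, Y.: On approximating complex quadratic optimization problems via semidefinite programming relaxations. Math. Program. 110 (2007)
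7. Zhang, S., Huang, Y.: Complex quadratic optimization and semidefinite programming. SIAM J. Optim. 16 (2006)
8. Nemirovski, A., Roos, C., Terlaky, T.: On maximization of quadratic form over intersection of ellipsoids with common center. Math. Program. 86 (1999)
9. Conroy, J., Filtser, A.: How to protect yourself from threatening skeletons: optimal padded decompositions for minor-free graphs. arXiv:2504.00278 (2025)
10. Fakcharoenphol, J., Rao, S., Talwar, K.: A tight bound on approximating arbitrary metrics by tree metrics. J. Comput. Syst. Sci. 69 (2004)
11. Acerbi, E., Fusco, N.: Semicontinuity problems in the calculus of variations. Arch. Ration. Mech. Anal. 86 (1984)
12. Haagerup, U., Musat, M.: On the best constants in noncommutative Khintchine-type inequalities. J. Funct. Anal. 250 (2007)
13. Alon, N., Naor, A.: Approximating the cut-norm via Grothendieck's inequality. SIAM J. Comput. 35 (2006)
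14. Alon, N., Makarychev, K., Makarychev, Y., Naor, A.: Quadratic forms on graphs. Invent. Math. 163 (2006)
15. Alon, N., Boppana, R., Spencer, J.: An asymptotic isoperimetric inequality. Geom. Funct. Anal. 8 (1998)
16. Sun, J., Boyd, S., Xiao, L., Diaconis, P.: The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. SIAM Rev. 48 (2006)
17. Bourgain, J.: The metrical interpretation of superreflexivity in Banach spaces. Israel J. Math. 56 (1986)
18. Dilworth, S., Kutzarova, D., Ostrovskii, M., Speckhofer, T.: Quotients of $L_1$ by subsequences of the Haar system have cotype 2. arXiv:2609.31542 (2026)
19. Dilworth, S.J., Johnson, W.B., Kutzarova, D., Ostrovskii, M., Speckhofer, T.: Transportation cost spaces on Laakso graphs have uniform cotype 2. arXiv:2612.21110 (2026)
20. Godefroy, G., Kalton, N.J.: Lipschitz-free Banach spaces. Studia Math. 159 (2003)
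21. Laakso, T.J.: Ahlfors $Q$-regular spaces with arbitrary $Q>1$ admitting weak Poincaré inequality. Geom. Funct. Anal. 10 (2000)
22. Le Donne, E., Li, S., Rajala, T.: Ahlfors-regular distances on the Heisenberg group without biLipschitz pieces. Proc. Lond. Math. Soc. 115 (2017)
23. Raz, R.: A parallel repetition theorem. SIAM J. Comput. 27 (1998)
24. Feige, U.: A threshold of $\ln n$ for approximating set cover. J. ACM 45 (1998)
25. Dinur, I., Steurer, D.: Analytical approach to parallel repetition. In: Proc. STOC (2014)
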